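# Near-Optimal Clustering with Separable Bregman Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract**

The relocation and EM algorithms for Bregman clustering work for every Bregman divergence, but they only reach local optima. We show that in fixed dimension, exchanging a bounded number of representatives at a time gives a global guarantee for every separable divergence. A hard clustering with $(1+\varepsilon)k$ representatives that no such exchange improves loses no more Bregman information than the best clustering with $k$. A mixture with $(1+\varepsilon)k$ components on a suitable grid that no exchange improves is within $\varepsilon$ nats per point of the maximum likelihood with $k$ components. The size of the exchanges depends only on $\varepsilon$ and the dimension. This yields approximation schemes for unrestricted $k$, covering the KL-divergence with zero probabilities and the Itakura-Saito distance. The proofs rest on a decomposition theorem that needs no approximate symmetry or triangle inequality. Unless P = NP, neither the extra clusters nor separability can be dispensed with in hard clustering.

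## 1 Introduction

Banerjee, Merugu, Dhillon and Ghosh [BMDG03] showed that a single relocation scheme performs hard clustering for all Bregman divergences. They also showed that a single form of EM performs soft clustering for the associated exponential families. Both algorithms improve their objective at every step, but neither comes with a bound on its distance from the optimum.

Later work obtained such bounds mostly by giving up this generality. For the squared Euclidean distance in fixed dimension, local search is an approximation scheme [BV16, CKM16, FRS16]. For other divergences, the usual assumption is that the divergence is within a constant factor of a Mahalanobis distance on the data [ABS10, LBK16]. This excludes probability vectors with very small entries and spectra with a large dynamic range, which are among the main reasons for using a non-Euclidean divergence. The difficulty is that the usual analyses reassign points by means of the triangle inequality, which a Bregman divergence can violate by an arbitrarily large factor.

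In this article we show that the global guarantee can be made independent of the divergence, just as the algorithms are. For every separable Bregman divergence in fixed dimension $d$, every weighted data set and every $k$, we obtain the following.

- **Hard clustering.** With $(1+\varepsilon)k$ clusters, local search reaches the optimal loss for $k$ clusters at a geometric rate. In rate-distortion terms, the optimal distortion costs at most $\varepsilon$ extra nats of rate.
- **Exactly $k$ clusters.** Preserving as much Bregman information as possible admits a polynomial-time approximation scheme. This includes quantizing a channel with a fixed input alphabet so as to maximize mutual information.
- **Soft clustering.** With $(1+\varepsilon)k$ components, local search comes within an additive $\varepsilon$ of the best average log-likelihood for $k$ components. The data need not come from a mixture.

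To our knowledge, the first two results are new for the KL-divergence, and the third is new even for Gaussian mixtures. The exponents in the running times grow quickly with $d$ and $1/\varepsilon$. The time for soft clustering is also polynomial in the Bregman radius of the data, rather than in its logarithm.

Section 2 constructs grids adapted to a divergence, and section 3 uses them to prove the decomposition theorem. Sections 4 and 5 treat hard and soft clustering. Section 6 shows that the hypotheses are needed, and section 7 discusses earlier work.

Throughout, vectors are in bold face and logarithms are natural. The data set is $\mathcal X=\{\mathbf x_i\}_{i=1}^n$, with positive weights $\nu_i$ summing to one. We fix $\varepsilon\in(0,1]$ and write $k'=\lfloor(1+\varepsilon)k\rfloor$. Running times count real arithmetic operations and function evaluations. For soft clustering we also count each one-dimensional root-finding step in the construction of the grid as one operation.

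## 2 Preliminaries

**Definition 1** *Let $S=J_1\times\dots\times J_d$ be a product of nondegenerate compact intervals. Let $\phi_j$ be continuous and strictly convex on $J_j$ and differentiable in its interior. The **separable Bregman divergence** of $\phi(\mathbf x)=\sum_j\phi_j(x_j)$ is*

$$D(\mathbf x,\mathbf c)=\sum_{j=1}^d D_j(x_j,c_j),\qquad D_j(u,v)=\phi_j(u)-\phi_j(v)-(u-v)\phi_j'(v).$$

*At an endpoint, $\phi_j'$ is the one-sided derivative, which may be infinite. We set $D_j(v,v)=0$, so that $D$ takes values in $[0,\infty]$.*

We take $S$ to be the bounding box of the data, after discarding constant coordinates. For weights $w_i\ge0$ with total $W>0$ and weighted mean $\boldsymbol\mu$, the proof of Theorem 1 of [BMDG03] gives

$$\sum_i w_iD(\mathbf x_i,\mathbf c)=\sum_i w_iD(\mathbf x_i,\boldsymbol\mu)+W\,D(\boldsymbol\mu,\mathbf c).\tag{1}$$

This remains true when $\phi_j'(c_j)$ is infinite: both sides are then infinite unless every point of positive weight has $j$th coordinate $c_j$. In particular, the mean is the best representative of a cluster, so nothing is lost by keeping representatives in $S$.

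**Example 1:** The squared Euclidean distance, generalized I-divergence, logistic loss and Itakura-Saito distance are separable. They correspond to products of Gaussian, Poisson, Bernoulli and exponential distributions. A Mahalanobis distance is separable after a linear change of coordinates. ■

**Example 2:** The KL-divergence is the generalized I-divergence restricted to the simplex. Our algorithms may use representatives outside the simplex. By (1), a final re-estimation step returns them to it without increasing the objective. ■

In place of the triangle inequality we use the following well-known reverse inequality.

**Lemma 1** *If each coordinate of $\mathbf y$ lies between the corresponding coordinates of $\mathbf x$ and $\mathbf c$, then $D(\mathbf x,\mathbf c)\ge D(\mathbf x,\mathbf y)+D(\mathbf y,\mathbf c)$. The inequality holds coordinate by coordinate.*

**Proof:** We may assume that $y_j$ lies strictly between $x_j$ and $c_j$ and that $\phi_j'(c_j)$ is finite. The difference between the two sides in coordinate $j$ is then $(x_j-y_j)(\phi_j'(y_j)-\phi_j'(c_j))\ge0$. ∎

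**Definition 2** *The **radius** of $[a,b]\subseteq J_j$ is the largest vertical distance between $\phi_j$ and its chord over $[a,b]$. The interior point at which it is attained is the **center** of the interval.*

The radius is the largest Bregman information of a distribution on the interval. At the center $z$ the tangent is parallel to the chord, and $\phi_j$ lies above its tangents at $a$ and $b$. Hence

$$\max_{u\in[a,b]}D_j(u,z)=\operatorname{rad}[a,b]\le\min\{D_j(a,b),D_j(b,a)\}.\tag{2}$$

The radius is positive for $a<b$, continuous, and monotone under inclusion. It tends to zero uniformly with the length of the interval.

For $\delta>0$, cut intervals of radius exactly $\delta$ from the left end of $J_j$ until the remainder has radius at most $\delta$. The resulting finitely many intervals are the **$\delta$-cells**. All but the last are taken to be open on the right. Let $i_\delta(u)$ be the index of the cell containing $u$. The **marks** of a cell are its two endpoints and its center. A $\delta$-cell of $S$ is a product of $\delta$-cells.

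**Lemma 2** *In each coordinate the following hold.*

*(a) If the segment between $u$ and $v$ contains $b$ cells of radius $\delta$, then $D_j(u,v)\ge b\delta$. In particular, $D_j(u,v)\ge\delta(|i_\delta(u)-i_\delta(v)|-1)$.*

*(b) If $v$ lies in the closure of a $\delta$-cell, then for every $u$ some mark $m$ of that cell satisfies $D_j(u,m)\le D_j(u,v)+\delta$.*

*(c) A $\delta$-cell meets at most seven $(\delta/2)$-cells.*

*(d) If $\tau<\delta$, then $i_\delta$ varies by at most $q$ on $q$ consecutive $\tau$-cells.*

**Proof:** Part (a) follows from Lemma 1 and (2).

For (b), take the center if $u$ lies in the closure of the cell. Otherwise take the endpoint between $u$ and $v$ and apply Lemma 1.

For (c), every point $u$ of the cell has $D_j(u,z)\le\delta$, where $z$ is its center. So $|i_{\delta/2}(u)-i_{\delta/2}(z)|\le3$ by (a).

For (d), the closure of a $\tau$-cell contains no interval of radius $\delta$, so $i_\delta$ varies by at most one on it. ∎

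## 3 Decomposition of a Set of Representatives

In this section we divide $S$ into regions that each contain a bounded number of given representatives. We also add a few points, called guards, so that no point of $S$ needs a representative on the other side of a region's boundary.

### 3.1 Blocks and Guards

Fix a base scale $\tau>0$. Let $\Gamma$ be the set of points all of whose coordinates are marks of $\tau$-cells. Each $\tau$-cell contains at most $3^d$ points of $\Gamma$. Define

$$\rho(\mathbf u,\mathbf v)=\tau\max_j|i_\tau(u_j)-i_\tau(v_j)|.$$

This is a pseudometric, and $\rho(\mathbf u,\mathbf v)\le D(\mathbf u,\mathbf v)+\tau$ by Lemma 2(a).

Given an integer $q\ge1$ and a shift $\mathbf a\in\{0,\dots,q-1\}^d$, a **block** is a maximal set on which all the numbers $\lfloor(i_\tau(u_j)+a_j)/q\rfloor$ are constant.

**Definition 3** *A point $\mathbf g$ **replaces $\mathbf c$ for $\mathbf x$** if*

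$$D(\mathbf x,\mathbf g)+\tfrac12\rho(\mathbf g,\mathbf c)\le D(\mathbf x,\mathbf c).$$

*Given a set $\mathcal P\subseteq S$, a set $\mathcal G$ **guards** a region $R\subseteq S$ if, whenever exactly one of $\mathbf x\in S$ and $\mathbf c\in\mathcal P$ lies in $R$, some $\mathbf g\in\mathcal G$ replaces $\mathbf c$ for $\mathbf x$.*

For fixed $\mathbf x$, replacement is reflexive and transitive. The blocks and the term $\rho/2$ are needed only for soft clustering.

### 3.2 Decomposition Theorem

**Theorem 1** *For $\gamma\in(0,1]$ there is an integer $K=(2dq/\gamma)^{O(d)}$, depending only on $d$, $q$ and $\gamma$, with the following property. Let $\mathcal P\subseteq S$ be nonempty, with at most $3^d$ points in each $\tau$-cell. For every shift, $S$ can be partitioned into $m\le|\mathcal P|$ regions $R_t$, each a possibly empty union of blocks and each guarded by a set $\mathcal G_t\subseteq\mathcal P\cup\Gamma$, such that*

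$$|\mathcal P\cap R_t|+|\mathcal G_t|\le K\quad\text{for all }t,\qquad\sum_t|\mathcal G_t|\le\gamma|\mathcal P|.$$

**Proof:** Put $\alpha=\gamma/8$ and $w=q+4d+6$. Let $h$ be the least positive integer with $(1+\alpha)^h>(7(4wh+1))^d$, so that $h=O((d/\alpha)\log(dw/\alpha))$. Put

$$T=\lceil(9(4wh+1))^d/\alpha\rceil,\qquad K=2(7(4wh+1))^d\,T.$$

*The construction.* We maintain a set of *originals*, initially $\mathcal P$, and a set of *live guards* in $\mathcal P\cup\Gamma$, initially empty. An *item* is an original or a live guard. A point that is both counts as two items. While there are at least $T$ items, we perform the following round, numbered $t$.

Let $\delta$ be the smallest of $\tau,2\tau,4\tau,\dots$ for which some $\delta$-cell contains at least $T$ items. It exists because $S$ is a single cell for large $\delta$. A $\tau$-cell contains at most $3^{d+1}<T$ items, so $\delta>\tau$. Choose a point $\mathbf z$ in such a $\delta$-cell and write

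$$\|\mathbf u\|=\max_j|i_\delta(u_j)-i_\delta(z_j)|.$$

Let $N(r)$ be the number of items with $\|\cdot\|\le r$. By the minimality of $\delta$ and Lemma 2(c),

$$T\le N(r)\le(7(2r+1))^d\,T.$$

By the choice of $h$, some $i\in\{0,\dots,h-1\}$ has $N(2w(i+1))\le(1+\alpha)N(2wi)$. With $r=(2i+1)w$, this reads

$$N(r+w)-N(r-w)\le\alpha N(r-w).\tag{3}$$

Let $B_t$ be the union of the blocks that meet $\{\|\mathbf u\|\le r\}$. By Lemma 2(d), $B_t\subseteq\{\|\mathbf u\|\le r+q\}$. Let $C$ be the closure of this last set. It is a box, each side of which is made of at most $4wh+1$ cells of scale $\delta$.

The set $\mathcal H_t$ of new guards has two parts.

1. The locations of all items with $r-w<\|\cdot\|\le r+w$.
2. A product set. To form its $j$th factor, take the marks of the $\delta$-cells that make up the $j$th side of $C$, and then take the marks of the $\tau$-cells containing them.

The second part lies in $\Gamma$ and has at most $(9(4wh+1))^d\le\alpha T$ points. If $n_t$ is the number of items in $B_t$, then $T\le N(r-w)\le n_t\le K/2$. So (3) gives

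$$|\mathcal H_t|\le2\alpha n_t.\tag{4}$$

Remove all items in $B_t$, and then make every point of $\mathcal H_t$ a live guard. Put $R_t=B_t\setminus\bigcup_{s<t}B_s$. Let $\mathcal G_t$ consist of $\mathcal H_t$ and the guards just removed.

When fewer than $T$ items remain, perform a last round in the same way with $B_t=S$ and $\mathcal H_t=\emptyset$.

*The size bounds.* Every round but the last reduces the number of items and leaves at least one, so $m\le|\mathcal P|$. The originals removed in round $t$ are exactly $\mathcal P\cap R_t$. Hence $|\mathcal P\cap R_t|+|\mathcal G_t|\le n_t+|\mathcal H_t|\le K$.

Since $\sum_tn_t\le|\mathcal P|+\sum_t|\mathcal H_t|$, inequality (4) gives $\sum_t|\mathcal H_t|\le4\alpha|\mathcal P|$. Each inserted guard is removed at most once, so $\sum_t|\mathcal G_t|\le8\alpha|\mathcal P|=\gamma|\mathcal P|$.

*One round.* We claim the following.

> $(*)$ Suppose that $\mathbf c$ is an item at the start of round $t$, that $\mathbf x\in S$, and that exactly one of them lies in $B_t$. Then some $\mathbf g\in\mathcal H_t$ replaces $\mathbf c$ for $\mathbf x$.

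This is vacuous in the last round. In any other round, if $r-w<\|\mathbf c\|\le r+w$, take $\mathbf g=\mathbf c$. Otherwise, let $\mathbf y$ be obtained by clipping each coordinate of $\mathbf x$ to the box $C$. There are two cases.

- If $\|\mathbf c\|\le r-w$, then $\mathbf c\in C$ and $\mathbf x\notin B_t$. So $\|\mathbf x\|\ge r+1$, and hence $\|\mathbf y\|\ge r+1$.
- If $\|\mathbf c\|>r+w$, then $\mathbf x\in B_t$. So $\mathbf y=\mathbf x$ and $\|\mathbf y\|\le r+q$.

In both cases $\mathbf y$ lies between $\mathbf x$ and $\mathbf c$ in every coordinate. In some coordinate, the $\delta$-indices of $\mathbf y$ and $\mathbf c$ differ by at least $w-q+1$. By Lemma 2(a),

$$D(\mathbf y,\mathbf c)\ge(4d+6)\delta.\tag{5}$$

Apply Lemma 2(b) to each coordinate of $\mathbf y$, first at scale $\delta$ and then at scale $\tau$. This gives a point $\mathbf g$ of the product set with

$$D(\mathbf x,\mathbf g)\le D(\mathbf x,\mathbf y)+2d\delta.$$

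By (2) and Lemma 2(a), two points of a closed $\delta$-cell have $\tau$-indices at most $2\delta/\tau+2$ apart. The second rounding changes the index by at most one. Thus $\rho(\mathbf g,\mathbf y)\le2\delta+3\tau\le5\delta$, and so $\rho(\mathbf g,\mathbf c)\le D(\mathbf y,\mathbf c)+6\delta$. Using (5) and Lemma 1,

$$\begin{aligned}D(\mathbf x,\mathbf g)+\tfrac12\rho(\mathbf g,\mathbf c)&\le D(\mathbf x,\mathbf y)+\tfrac12D(\mathbf y,\mathbf c)+(2d+3)\delta\\&\le D(\mathbf x,\mathbf y)+D(\mathbf y,\mathbf c)\le D(\mathbf x,\mathbf c).\end{aligned}$$

This proves $(*)$.

*The guarding property.* Suppose that exactly one of $\mathbf x\in S$ and $\mathbf c\in\mathcal P$ lies in $R_t$.

- Suppose $\mathbf x\in R_t$. If $\mathbf c$ is still an original in round $t$, then $\mathbf c\notin B_t$ and $(*)$ applies. Otherwise $\mathbf c$ was removed in some round $s<t$. Since $\mathbf x\notin B_s$, a point of $\mathcal H_s$ replaces $\mathbf c$ for $\mathbf x$.
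- Suppose $\mathbf c\in R_t$. If $\mathbf x\notin B_t$, then $(*)$ applies. Otherwise, let $s$ be the last round before $t$ with $\mathbf x\in B_s$. In that round $\mathbf c$ was an original outside $B_s$, so a point of $\mathcal H_s$ replaces $\mathbf c$ for $\mathbf x$.

In both unresolved cases, a live guard replaces $\mathbf c$ for $\mathbf x$ after round $s$. Moreover, $\mathbf x\in B_t$, and $\mathbf x\notin B_u$ for $s<u<t$. Whenever this guard is removed in such a round $u$, claim $(*)$ and transitivity provide a successor. So such a guard is live at the start of round $t$. If it lies in $B_t$, it belongs to $\mathcal G_t$. If not, one more application of $(*)$ gives the required point of $\mathcal H_t$. ∎

### 3.3 Balancing the Regions

We will exchange one solution for another inside a single region. To keep the number of representatives at most $k'$, we first merge some regions.

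**Proposition 1** *There is an integer $p=(2dq/\varepsilon)^{O(d)}$ with the following property. Let $|\mathcal M|\le k'$ and $|\mathcal M^*|\le k$, and let $\mathcal P=\mathcal M\cup\mathcal M^*$ satisfy the hypothesis of Theorem 1. For every shift, $S$ can be partitioned into at most $3k$ unions of blocks $R_t$, guarded by sets $\mathcal G_t\subseteq\mathcal P\cup\Gamma$, such that*

$$|\mathcal P\cap R_t|+4d|\mathcal G_t|\le p,\qquad|\mathcal M\setminus R_t|+|\mathcal M^*\cap R_t|+4d|\mathcal G_t|\le k'.$$

**Proof:** Apply Theorem 1 with $\gamma=\varepsilon/(12d)$. Since $|\mathcal P|\le3k$, there are at most $3k$ regions, and $4d\sum_t|\mathcal G_t|\le\lfloor\varepsilon k\rfloor=k'-k$. The integers

$$b_t=|\mathcal M^*\cap R_t|+4d|\mathcal G_t|-|\mathcal M\cap R_t|$$

have absolute value at most $K'=4dK$ and sum at most $k'-|\mathcal M|$. Append to this list $k'-|\mathcal M|$ entries equal to $-1$, and then enough entries equal to $+1$ to make the sum zero.

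A nonempty zero-sum list of integers in $[-K',K']$ has a nonempty zero-sum sublist of length at most $2K'+1$. To see this, draw a nonnegative entry whenever the running sum is at most zero, and a negative entry otherwise. The running sum stays in $[-K',K']$, so it repeats a value within $2K'+1$ steps.

Using this repeatedly, split the list into zero-sum groups of at most that length. In each group the entries $b_t$ sum to at most $k'-|\mathcal M|$. Merge the regions of each group, and merge their guard sets. If exactly one of two points lies in a merged region, then exactly one lies in one of its constituents, so the guarding property is preserved. Take $p=K'(2K'+1)$. ∎

## 4 Bregman Hard Clustering

### 4.1 Problem Formulation

For a finite set of representatives $\mathcal M\subseteq S$, let

$$L(\mathcal M)=\sum_{i=1}^n\nu_i\min_{\mathbf c\in\mathcal M}D(\mathbf x_i,\mathbf c),\qquad L_k^*=\min_{|\mathcal M|\le k}L(\mathcal M).$$

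The Bregman information of the data is $I_\phi(\mathcal X)=\sum_i\nu_iD(\mathbf x_i,\boldsymbol\mu)$, where $\boldsymbol\mu$ is their mean. A partition with cluster weights $\pi_h$ and means $\boldsymbol\mu_h$ preserves the amount $\sum_h\pi_hD(\boldsymbol\mu_h,\boldsymbol\mu)$ of it. By (1), or by Theorem 2 of [BMDG03], the partition induced by $\mathcal M$ loses at most $L(\mathcal M)$, and $L_k^*$ is the least possible loss with $k$ clusters.

**Definition 4** *A **$p$-swap** deletes at most $p$ representatives and inserts at most $p$, leaving at most $k'$ in total.*

**Theorem 2** *There is an integer $p=(2d/\varepsilon)^{O(d)}$, depending only on $d$ and $\varepsilon$, such that the following holds for every separable Bregman divergence, every weighted data set and every $k$. If $|\mathcal M|\le k'$ and $L_k^*<L(\mathcal M)<\infty$, then some $p$-swap produces $\mathcal M'$ with*

$$L(\mathcal M')-L_k^*\le\Big(1-\frac1{3k}\Big)\big(L(\mathcal M)-L_k^*\big).$$

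*In particular, a set of at most $k'$ representatives with finite loss that no $p$-swap improves has loss at most $L_k^*$.*

**Proof:** Let $\mathcal M^*$ attain $L_k^*$. By strict convexity we can choose $\tau$ so small that no $\tau$-cell contains two points of $\mathcal M\cup\mathcal M^*$. Apply Proposition 1 with $q=1$. Each set

$$\mathcal M_t=(\mathcal M\setminus R_t)\cup(\mathcal M^*\cap R_t)\cup\mathcal G_t$$

is obtained from $\mathcal M$ by a $p$-swap.

Consider a data point in $R_t$. Its best representative in $\mathcal M^*$ either lies in $R_t$ or is replaced for it by a point of $\mathcal G_t$. So it pays no more under $\mathcal M_t$ than under $\mathcal M^*$.

Consider a data point outside $R_t$. Its best representative in $\mathcal M$ is either retained or replaced for it by a point of $\mathcal G_t$. So it pays no more under $\mathcal M_t$ than under $\mathcal M$.

Every data point lies in exactly one region. Therefore

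$$\sum_t\big(L(\mathcal M_t)-L(\mathcal M)\big)\le L_k^*-L(\mathcal M).$$

The sum has at most $3k$ terms, and its smallest term gives the result. ∎

### 4.2 Clustering Algorithm

---

**Algorithm 1** Hard Clustering by Swaps

**Input:** Data $\mathcal X$ with weights $\nu$, separable divergence $D$, integer $k$, accuracies $\varepsilon,\eta\in(0,1]$.

**Output:** A partition of $\mathcal X$ into at most $k'$ clusters.

**Method:**

1. Set $\mathcal M\leftarrow\{\boldsymbol\mu\}$, and take $p$ from Theorem 2.
2. Repeat $\lceil3k\log(1/\eta)\rceil$ times: perform a $p$-swap, possibly empty, that minimizes $L$.
3. Assign each point to a best representative in $\mathcal M$.

---

**Proposition 2** *Algorithm 1 loses at most $L_k^*+\eta I_\phi(\mathcal X)$ Bregman information. It can be implemented in time $n^{O(pd)}\log(2/\eta)$.*

**Proof:** The initial loss is $I_\phi(\mathcal X)$ and the loss never increases, so the first claim follows from Theorem 2. For the second we may assume $k'<n$, since otherwise each point can have its own cluster.

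Enumerate the deleted representatives and the number of inserted ones. For $\mathbf c$ in the interior of $S$, we can write $D(\mathbf x,\mathbf c)=\phi(\mathbf x)-\langle\boldsymbol\theta,\mathbf x\rangle+b$ with $(\boldsymbol\theta,b)$ depending only on $\mathbf c$. The assignment of the data is therefore determined by the signs of $O(np^2)$ affine functions of at most $p(d+1)$ variables. These functions compare the new representatives with each other and with each point's best retained representative.

Enumerate the $n^{O(pd)}$ faces of this hyperplane arrangement. For each resulting assignment, place the new representatives at the means of their nonempty clusters. By (1), the best of these candidates is at least as good as every swap that inserts interior points. The same then holds for boundary points, since $D(\mathbf x,\mathbf c')\to D(\mathbf x,\mathbf c)$ as interior points $\mathbf c'$ tend to $\mathbf c$. ∎

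If quality is measured by the information preserved, no extra clusters are needed.

**Corollary 1** *For fixed $d$ and $\varepsilon$, one can find in time polynomial in $n$ a partition into at most $k$ clusters that preserves at least $1-3\varepsilon$ times as much Bregman information as the best such partition.*

**Proof:** Assume $k\ge2$, and let $V^*$ be the optimum. Isolating the point with the largest $\nu_iD(\mathbf x_i,\boldsymbol\mu)$ shows that $V^*\ge I_\phi(\mathcal X)/n$. So Algorithm 1 with $\eta=\varepsilon/n$ preserves at least $(1-\varepsilon)V^*$.

If it returns $k''>k$ clusters, then $\varepsilon k\ge1$. Merge the $k''-k+1\le2\varepsilon k$ clusters with the smallest terms $\pi_hD(\boldsymbol\mu_h,\boldsymbol\mu)$. This loses at most a fraction $2\varepsilon$ of the preserved information. ∎

For the KL-divergence, the preserved Bregman information is the mutual information between the cluster label and the target variable [BMDG03, Example 4]. Corollary 1 therefore gives an approximation scheme for quantizing any channel with a fixed input alphabet.

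## 5 Bregman Soft Clustering

### 5.1 Problem Formulation

For a finitely supported measure $\pi$ on $S$, with total mass $|\pi|$, put

$$Z_\pi(\mathbf x)=\sum_{\mathbf c}\pi(\mathbf c)e^{-D(\mathbf x,\mathbf c)},\qquad F(\pi)=-\sum_i\nu_i\log Z_\pi(\mathbf x_i).$$

A **mixture** is such a measure with $|\pi|=1$, and its components are the points of its support. Let $F_k^*\ge0$ be the infimum of $F$ over mixtures with at most $k$ components. When $D$ comes from an exponential family, $F$ is the average negative log-likelihood up to a term independent of $\pi$ [BMDG03, (12)].

In this section the base scale is $\tau=\varepsilon/(4d)$, and we use mixtures supported on the grid $\Gamma$.

**Lemma 3** *Some mixture $\pi^*$ on $\Gamma$ with at most $k$ components has $F(\pi^*)\le F_k^*+\varepsilon/4$.*

**Proof:** Take any mixture with at most $k$ components and finite $F$. Let $\pi_h$ be its weights and $w_{ih}$ its posterior probabilities. If its components are moved to points $\mathbf c_h$, Jensen's inequality bounds the new value of $F$ by

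$$\sum_{i,h}\nu_iw_{ih}\big(D(\mathbf x_i,\mathbf c_h)+\log(w_{ih}/\pi_h)\big),$$

with equality at the original positions. Let $\mathbf c_h$ be the center of the $\tau$-cell that contains the mean of the data under the weights $\nu_iw_{ih}$. By (1) and (2), $F$ increases by at most $d\tau=\varepsilon/4$. Since $\Gamma$ is finite, the minimum of $F$ over its mixtures with at most $k$ components is attained. ∎

**Definition 5** *A **soft $p$-swap** deletes at most $p$ components, adds positive weight at no more than $p$ points of $\Gamma$, and renormalizes. The result must have at most $k'$ components.*

### 5.2 Swap Theorem for Mixtures

A guard can stand in for a component only if it is given some mixing weight, and this weight is taken from the rest of the mixture. We show that the total weight needed over all regions is small.

**Theorem 3** *There is an integer $p=(2d/\varepsilon)^{O(d^2)}$, depending only on $d$ and $\varepsilon$, such that the following holds for every separable Bregman divergence, every weighted data set and every $k$. Write $E(\pi)=F(\pi)-F_k^*-\varepsilon/2$. If $\pi$ is a mixture on $\Gamma$ with at most $k'$ components and $0<E(\pi)<\infty$, then some soft $p$-swap produces $\pi'$ with*

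$$E(\pi')\le\Big(1-\frac1{3k}\Big)E(\pi).$$

*In particular, every local optimum for soft $p$-swaps with finite $F$ satisfies $F\le F_k^*+\varepsilon/2$.*

**Proof:** Put

$$\Theta=\sum_{\mathbf v\in\mathbb Z^d}(1+\|\mathbf v\|_\infty)e^{-\tau\|\mathbf v\|_\infty/4},\qquad q=\lceil48d^23^d\Theta^2/\varepsilon\rceil.$$

Both are $(2d/\varepsilon)^{O(d)}$. Let $\mathcal M$ be the support of $\pi$, and let $\mathcal M^*$ be the support of the mixture $\pi^*$ of Lemma 3. Apply Proposition 1 with a uniformly random shift. All guards lie in $\Gamma$.

*Moving the guards.* Fix $t$, and let $A$ be either $R_t$ or its complement, assumed nonempty. For $\mathbf g\in\mathcal G_t$, write $\rho(\mathbf g,A)=\min_{\mathbf x\in A}\rho(\mathbf g,\mathbf x)=b\tau$.

If $b=0$, the only *$A$-copy* of $\mathbf g$ is $\mathbf g$ itself. Otherwise, the $A$-copies are obtained by choosing a coordinate and a direction, and moving that coordinate to the nearer endpoint of the $\tau$-cell $b$ places away, if that cell exists. There are at most $2d$ copies, all in $\Gamma$.

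Every $\mathbf x\in A$ is at least $b$ cells from $\mathbf g$ in some coordinate. By Lemmas 1 and 2(a), some $A$-copy $\mathbf g'$ therefore satisfies

$$D(\mathbf x,\mathbf g')\le D(\mathbf x,\mathbf g)-\rho(\mathbf g,A)+\tau.\tag{6}$$

*Weighting the copies.* For $\mathbf c\in\mathcal P$, let $A=A_{t,\mathbf c}$ be whichever of $R_t$ and its complement does not contain $\mathbf c$. Define a measure $\sigma_{t,\mathbf c}$ by giving weight

$$\exp\big(\tau-\tfrac14\rho(\mathbf g,\mathbf c)-\tfrac14\rho(\mathbf c,A)\big)$$

to each $A$-copy of each $\mathbf g\in\mathcal G_t$. If $A$ is empty, set $\sigma_{t,\mathbf c}=0$ and $\rho(\mathbf c,A)=\infty$.

For $\mathbf x\in A$, some $\mathbf g\in\mathcal G_t$ replaces $\mathbf c$ for $\mathbf x$. The triangle inequality for $\rho$ gives

$$\tfrac12\rho(\mathbf g,\mathbf c)+\rho(\mathbf g,A)\ge\tfrac14\rho(\mathbf g,\mathbf c)+\tfrac14\rho(\mathbf c,A).$$

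Together with (6), this shows that

$$Z_{\sigma_{t,\mathbf c}}(\mathbf x)\ge e^{-D(\mathbf x,\mathbf c)}\qquad\text{for all }\mathbf x\in A_{t,\mathbf c}.\tag{7}$$

*The total weight.* Since $2de^\tau\le3d$ and each $\tau$-cell contains at most $3^d$ points of $\Gamma$,

$$|\sigma_{t,\mathbf c}|\le3d\,3^d\,\Theta\,e^{-\rho(\mathbf c,A_{t,\mathbf c})/4}.$$

For each nonempty $A_{t,\mathbf c}$, choose a $\tau$-cell in it that is nearest to $\mathbf c$. This cell lies outside the block of $\mathbf c$. As $t$ varies, a cell is chosen at most twice: once for its own region and once for the region of $\mathbf c$.

A cell whose indices differ from those of $\mathbf c$ by $\mathbf v$ lies outside the block of $\mathbf c$ with probability at most $d\|\mathbf v\|_\infty/q$. Hence

$$\mathbb E\sum_t|\sigma_{t,\mathbf c}|\le\frac{6d^23^d\Theta^2}{q}\le\frac\varepsilon8.$$

We may therefore fix a shift for which

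$$\sum_{\mathbf c\in\mathcal P}\big(\pi(\mathbf c)+\pi^*(\mathbf c)\big)\sum_t|\sigma_{t,\mathbf c}|\le\varepsilon/4.\tag{8}$$

*The swaps.* Define

$$\pi_t=\pi|_{S\setminus R_t}+\sum_{\mathbf c\in\mathcal M\cap R_t}\pi(\mathbf c)\,\sigma_{t,\mathbf c}+\pi^*|_{R_t}+\sum_{\mathbf c\in\mathcal M^*\setminus R_t}\pi^*(\mathbf c)\,\sigma_{t,\mathbf c}.$$

The copies occupy at most $4d|\mathcal G_t|$ points. By Proposition 1, $\pi_t/|\pi_t|$ is obtained from $\pi$ by a soft $p$-swap.

By (7), the first two terms give $Z_{\pi_t}\ge Z_\pi$ outside $R_t$, and the last two give $Z_{\pi_t}\ge Z_{\pi^*}$ on $R_t$. Therefore

$$\sum_t\big(F(\pi_t)-F(\pi)\big)\le F(\pi^*)-F(\pi).$$

Summed over $t$, the mass deleted from $\pi$ and the mass taken from $\pi^*$ both equal one. So (8) gives $\sum_t(|\pi_t|-1)\le\varepsilon/4$. Adding these two inequalities and using Lemma 3, we find an index $t$ with

$$F(\pi_t)+|\pi_t|-1\le F(\pi)-\frac{E(\pi)}{3k}.\tag{9}$$

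Finally, $F(\pi_t/|\pi_t|)=F(\pi_t)+\log|\pi_t|$ is at most the left side of (9). ∎

### 5.3 Clustering Algorithm

---

**Algorithm 2** Soft Clustering by Swaps

**Input:** Data $\mathcal X$ with weights $\nu$, separable divergence $D$, integer $k$, accuracy $\varepsilon$.

**Output:** A mixture with at most $k'$ components.

**Method:**

1. Construct $\Gamma$ and take $p$ from Theorem 3. Start with one component, at the center of the $\tau$-cell containing $\boldsymbol\mu$.
2. Repeat $\lceil3k\log(1+4I_\phi(\mathcal X)/\varepsilon)\rceil$ times: perform the best soft $p$-swap, possibly empty, among those whose added weights are multiples of $\varepsilon/(12kp)$ and at most 2.
3. Perform one iteration of EM.

---

**Proposition 3** *Algorithm 2 returns a mixture with $F\le F_k^*+\varepsilon$. For fixed $d$ and $\varepsilon$, its running time is linear in $n$ and polynomial in $k$ and $\Delta=\max_j\operatorname{rad}J_j$.*

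**Proof:** By (8), the swap in (9) adds total weight at most $1+\varepsilon/4$. Round each added weight up to a multiple of $\varepsilon/(12kp)$. This does not increase $F(\pi_t)$, and it increases $|\pi_t|$ by at most $\varepsilon/(12k)$.

Let $E_s$ be the positive part of $E$ after $s$ steps. Then

$$E_{s+1}\le\Big(1-\frac1{3k}\Big)E_s+\frac{\varepsilon}{12k}.$$

By (1) and (2), $E_0\le I_\phi(\mathcal X)$. Hence $E_s\le e^{-s/(3k)}I_\phi(\mathcal X)+\varepsilon/4$, which is at most $\varepsilon/2$ after the last step. The EM iteration does not increase $F$.

By Lemma 2(a), applied at the center of $J_j$, each coordinate has at most $2\Delta/\tau+3$ cells. The number of candidate swaps is thus polynomial in $k$ and $\Delta$, and each is evaluated in time $O(nkd)$. The number of steps is also polynomial, since $I_\phi(\mathcal X)\le d\Delta$. ∎

## 6 Limits of the Guarantee

We now show that neither the extra clusters nor separability can be removed from Proposition 2. In this section the weights are uniform and $\phi$ is part of the input.

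The loss of a partition equals $\sum_i\nu_i\phi(\mathbf x_i)-\sum_h\pi_h\phi(\boldsymbol\mu_h)$. This expression makes sense for every convex $\phi$. It changes by at most $2\xi$ when $\phi$ is changed by at most $\xi$ on $S$.

**Proposition 4** *For separable divergences with $d=2$, it is NP-hard to approximate $L_k^*$ within any factor polynomial in $n$ using at most $k$ clusters.*

**Proof:** First let each $\phi_j$ interpolate $u^2$ linearly between consecutive integers, and take data in $\mathbb Z^2$. A cluster whose $j$th coordinates are $u_1,u_2,\dots$ contributes

$$\frac1n\min_{m\in\mathbb Z}\sum_i(u_i-m)(u_i-m-1)$$

to the loss in that coordinate. So the loss is zero if every cluster lies in a closed unit square, and at least $2/n$ otherwise.

Deciding whether $k$ unit squares suffice is NP-hard, by a standard reduction (compare [FPT81]). Start from vertex cover in planar graphs of maximum degree three, which is NP-hard [GJ77]. Draw the graph with axis-parallel paths on a grid of polynomial size [Val81], and magnify the drawing by a large constant. Call two lattice points adjacent if they lie in a common unit square.

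Replace each vertex by one point per incident edge, chosen from a translate of $\{(0,0),(1,0),(0,1)\}$. Paths can leave these three points through $(-1,-1)$, $(2,0)$ and $(0,2)$ respectively. Replace each edge by a chain of adjacent points joining its two end points, with no further adjacencies.

After a detour, each chain has a bend. A bend from $(-2,0)$ to $(0,2)$ can pass through $(-1,0),(0,1)$ or through $(-1,1)$ alone, so we can give each chain an odd number of points. The points then represent the edges of a graph in which each original edge has been subdivided an even number of times. A set of points fits in a unit square exactly when the corresponding edges share a vertex. Subdividing an edge twice increases the minimum vertex cover by exactly one, which completes the reduction.

Finally, round the corners of $\phi_j$ and add a small multiple of $u^2$. This makes it differentiable and strictly convex while changing $\phi$ by at most $2^{-n}$. The optimal loss is then at most $2^{1-n}$ in one case and at least $2/n-2^{1-n}$ in the other. ∎

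**Proposition 5** *For general Bregman divergences with $d=3$ and fixed $\varepsilon<1/6$, it is NP-hard to find at most $(1+\varepsilon)k$ clusters whose loss is within any factor polynomial in $n$ of $L_k^*$.*

**Proof:** Take a graph without isolated vertices on $\{1,\dots,N\}$. Put

$$Q_{\mathbf x}(v)=x_1v+x_2v^2+x_3v^3-v^4,\qquad\phi(\mathbf x)=\max_{v\in\{1,\dots,N\}}Q_{\mathbf x}(v).$$

Represent the edge $\{a,b\}$ by the point $\mathbf x$ with $Q_{\mathbf x}(v)=a^2b^2-(v-a)^2(v-b)^2$. A cluster of edges contributes

$$\frac1n\min_v\sum_{\{a,b\}}(v-a)^2(v-b)^2$$

to the loss. This is zero if its edges share a vertex, and at least $1/n$ otherwise.

Replace the maximum by a scaled log-sum-exp and add a small multiple of $\sum_jx_j^2$, changing $\phi$ by at most $2^{-n}$. An algorithm as in the statement, run for every $k$, would then approximate vertex cover within $1+\varepsilon$. This is NP-hard for every factor below $7/6$ [Hås01]. ∎

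## 7 Related Work

The closest earlier result is that of Bandyapadhyay and Varadarajan [BV16]. They showed that local search with $(1+\varepsilon)k$ centers gives a $(1+\varepsilon)$-approximation for Euclidean `kmeans` in fixed dimension, following work of Cohen-Addad and Mathieu [CM15] on $k$-median. Their proof uses the Voronoi separators of Bhattiprolu and Har-Peled [BH16], to whom the idea of separating sites by inserted guards is due. For metric distances, [CKM16, FRS16] removed the extra centers. Proposition 4 shows that this last step is impossible for separable Bregman divergences as a class.

The analysis of local search through separators goes back to [MR10, CH12]. We also use region growing [Awe85], shifted grids [HM85], the enumeration of Voronoi partitions [IKI94], the variational form of EM [NH98], and the one-dimensional case of Steinitz's rearrangement argument. Abdullah, Moeller and Venkatasubramanian [AMV12] used the reverse triangle inequality to obtain packing bounds for Bregman near-neighbor search. Their data structures additionally assume a relaxed triangle inequality.

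One-dimensional Bregman clustering is solved exactly by dynamic programming [GLM+17], as is the quantization of binary-input channels [KY14]. The schemes of [ABS10, LBK16] assume similarity to a Mahalanobis distance and take time exponential in $k$. For unrestricted probability vectors, Chaudhuri and McGregor [CM08] gave an $O(\log n)$-approximation with exactly $k$ clusters in any dimension. Cicalese and Laber [CL18] proved hardness of approximation when the dimension is unbounded. General covering methods need no triangle inequality, but they increase the number of clusters by a logarithmic factor [LV92].
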